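# Stability of the random walk first return time embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first return time distribution (FRTD) of a random walk has been proposed as a node embedding, with nodes compared in total variation. We ask how far this embedding can move when every edge of an undirected network is slightly changed, and we find the answer up to constant factors. First, if each edge of a simple graph on $n$ nodes is reweighted by a factor between $e^{-\delta}$ and $e^{\delta}$, no FRTD moves by more than $O(\delta\sqrt{\log\log n})$. Second, if edges may also be rewired, with the Laplacian and signless Laplacian forms changing by at most such a factor, the bound is $O(\delta\log\log n)$. Both bounds come from the entropy of the order of magnitude of the return time. Third, both rates are attained. In particular, vanishing changes of weight can move almost every node to distance $1-o(1)$. Finally, every simple graph has a reweighted subgraph with $O(\varepsilon^{-2}n(\log\log n)^2)$ edges that reproduces all its FRTDs to within $\varepsilon$.

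## 1. Introduction

Network data are rarely exact. Weights are measured with error, edges go missing, and large graphs are sparsified before they are analyzed. A useful embedding should change little under such operations.

Thapar, Lambiotte, and Cantwell [15] embed each node as the distribution of the time a random walk takes to return to it, and they compare nodes in total variation. Earlier work asked what this distribution reveals about a graph [3] and how to approximate it on sparse networks [10]. The alignment experiments of [15] depend on a further property: a node's FRTD in a corrupted graph should be close to its FRTD in the original.

In this work we ask whether that is true of every network. There is reason for doubt. Suppose each weight changes by a relative amount $\delta$. Each step of the walk then contributes relative entropy $O(\delta^2)$, so comparing whole trajectories bounds the distance by $O(\delta\sqrt{\mathbb E T})$, where $T$ is the return time. Since $\mathbb ET$ is typically at least of order $n$, this says nothing unless $\delta\ll n^{-1/2}$. For directed networks the bound cannot be improved. On a directed cycle with a loop at every node, reweighting the loops shifts the time for a circuit by order $\delta n$, while its standard deviation is of order $\sqrt n$.

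For undirected networks, prior results point both ways. Mean return times, effective resistances, and spectral gaps change by a factor $1+O(\delta)$, by their standard formulas and variational characterizations [12]. Spectral approximation of both Laplacians is preserved under powers of the walk [1]. These statements do not give total variation bounds. On the other hand, harmonic measure is sensitive to the weights [2], and so are mixing times [6], even when the perturbation tends to zero [9]. We know of no earlier general bound for the FRTD distance that improves on the comparison of trajectories.

We find that sensitivity is governed by the entropy $H$ of $\lfloor\log_2T\rfloor$, which can be read from the embedding itself.

First, we show that the condition number of a node is $O(\sqrt{1+H})$ for changes of weight and $O(1+H)$ for the larger class of spectral perturbations. On a simple graph $H=O(\log\log n)$. On an expander both condition numbers are bounded independently of $n$.

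Second, we construct simple graphs that attain both bounds. The embedding is thus stable on all simple graphs, under relative weight errors $\delta_n$, precisely when $\delta_n\sqrt{\log\log n}\to0$.

Finally, we apply the bounds to sparsification and to random edge deletion.

Several ideas are borrowed. The spectral bound adapts the Rademacher–Menshov chaining argument. Its logarithm, and the Hilbert matrix in the matching example, are familiar from triangular truncation [11]. The example for weights accumulates small biases along a tree, as in [2, 6, 9], and was suggested by the singular boundary maps of Beurling and Ahlfors [4]. The main new ingredient is an inequality for Green functions, Lemma 2.5, which produces the square root. Logarithmic bounds on potential-weighted energies also appear in the localization theorem for electrical flows [13], later sharpened in [8].

## 2. Theory

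### 2.1. Notation and background

A *network* is a connected graph on $n\ge2$ nodes with a symmetric nonnegative weight matrix $A$. Loops are allowed. A *simple graph* is a network with unit weights, no loops, and $n\ge3$. Let $d_j=\sum_kA_{jk}$, $D=\operatorname{diag}(d_j)$, $\pi_j=d_j/\sum_kd_k$, and $X=D^{-1/2}AD^{-1/2}$. The spectral gap $\gamma$ is the second smallest eigenvalue of $I-X$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

For $\sigma=\pm1$ put $L^\sigma=D-\sigma A$. These are the Laplacian and the signless Laplacian, and

$$x^TL^\sigma x=\sum_{j<k}A_{jk}(x_j-\sigma x_k)^2+(1-\sigma)\sum_jA_{jj}x_j^2. \tag{1}$$

The walk has transition matrix $D^{-1}A$. Its first return time to $i$ is $T_i$, and $f_i(t)=P[T_i=t]$. As in [15],

$$d(f_i,f_j')=\frac12\sum_t|f_i(t)-f_j'(t)|,\qquad d(G,G')=\min_\tau\frac1n\sum_id(f_i,f'_{\tau(i)}),$$

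where primes refer to $G'$ and $\tau$ ranges over bijections.

We use two standard facts [12]. An excursion from $i$ visits $j$ on average $d_j/d_i$ times, so $\mathbb ET_i=1/\pi_i$. It reaches a set $U\not\ni i$ with probability

$$\frac1{d_i}\min\{x^TL^+x:\ x_i=1,\ x|_U=0\}, \tag{2}$$

and the minimum is the effective conductance between $i$ and $U$.

**Definition 2.1 (perturbations).** Let $0<\delta\le1$. A network $A'$ is a *weight $\delta$-perturbation* of $A$ if $e^{-\delta}A_{jk}\le A'_{jk}\le e^\delta A_{jk}$ for all $j,k$. It is a *spectral $\delta$-perturbation* if $e^{-\delta}L^\sigma\preceq L'^\sigma\preceq e^\delta L^\sigma$ for both signs $\sigma$.

By Eq. (1), every weight perturbation is a spectral perturbation. The condition for $\sigma=+1$ is that of Spielman and Teng [14]. The other sign is needed because return times detect parity. For example, joining all pairs within each side of a large $K_{m,m}$ by edges of weight $\delta$ changes $L^+$ by a factor at most $1+\delta$, but makes about half of all return times odd.

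**Definition 2.2 (time scales).** The *scale entropy* $H_i$ is the Shannon entropy of $\lfloor\log_2T_i\rfloor$. We also set

$$\Lambda_i=2+\min\{n,\ \log(1/\pi_i),\ \log(2/\gamma)\}.$$

### 2.2. A resolvent representation

Fix a node $i$ and rescale the weights so that $d_i=1$. A hat denotes deletion of row and column $i$. Let $a=(A_{ji})_{j\ne i}$ and $b=\hat D^{-1/2}a$. Summing over excursions gives

$$m_t:=d_if_i(t+2)=b^T\hat X^tb\qquad(t\ge0).$$

The network is connected, so the eigenvalues of $\hat X$ lie in $(-1,1)$. For each sign define

$$K=I-\sigma\hat X,\qquad R_\zeta=(K+\zeta)^{-1},\qquad u_\zeta=R_\zeta b.$$

We display $\sigma$ only when both signs are in use. Our generating function is

$$\Phi(\zeta)=b^TR_\zeta b=a^T(\hat L^\sigma+\zeta\hat D)^{-1}a=\sum_{t\ge0}\frac{\sigma^tm_t}{(1+\zeta)^{t+1}}. \tag{3}$$

For real $s>0$ let

$$\rho^\sigma(s)=\|u_s\|^2=-\Phi'(s)=\sum_{t\ge2}\sigma^tf_i(t)\frac{t-1}{(1+s)^t}. \tag{4}$$

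Then $0<\rho^-\le\rho^+$. Diagonalizing $K$ shows that

$$\int_0^\infty\|R_sv\|^2ds=v^TK^{-1}v,\qquad \int_0^\infty\rho^\sigma ds=\Phi(0)\le1,\qquad s\rho^\sigma(s)\le1. \tag{5}$$

The function $\eta(x)=x\log(e/x)$ is increasing and subadditive on $[0,1]$. Our estimates will be expressed through

$$E=\int_0^\infty\eta\big(s\rho^+(s)\big)\frac{ds}s.$$

**Lemma 2.3.** $1+E\le C\min\{1+H_i,\ \log\Lambda_i\}$.

*Proof.* Suppose $\rho^+=\sum_kp_k\rho_k$, where $p_k\ge0$, $\sum p_k\le1$, and each $\rho_k$ is a probability density satisfying

$$s\rho_k(s)\le\min\{1,\ 2^{k+1}s,\ 2^{1-k}/s\}.$$

Then $\int\eta(s\rho_k)\,ds/s\le C$. Subadditivity and the identity $\eta(px)=p\eta(x)+xp\log(1/p)$ give

$$E\le C+\sum_kp_k\log(1/p_k).$$

We use two such decompositions. First, group the terms of Eq. (4) by $2^k\le t<2^{k+1}$. Each $(t-1)(1+s)^{-t}$ is a probability density, and $s(t-1)(1+s)^{-t}\le\min\{1,ts,2/(ts)\}$. Hence $E\le C+H_i$. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. By Jensen's inequality, therefore, $H_i\le1+\log(1+\log_2(1/\pi_i))$.

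Second, expand $b$ in an eigenbasis of $K^+$:

$$\rho^+(s)=\sum_\alpha\frac{b_\alpha^2}{\lambda_\alpha}\cdot\frac{\lambda_\alpha}{(\lambda_\alpha+s)^2}.$$

Group the terms by $2^{-k}<\lambda_\alpha\le2^{1-k}$. By interlacing with $I-X$, at most one $\lambda_\alpha$ is below $\gamma$. There are thus at most $\min\{n,\,2+\log_2(2/\gamma)\}$ groups, and $E$ is at most $C$ plus the logarithm of this number. ∎

### 2.3. Differentiating the embedding

Each $f_i(t)$ is a rational function of $A$. A dot denotes differentiation in the direction of a symmetric matrix $\dot A$. We call $\dot A$ a *weight direction* if $|\dot A_{jk}|\le A_{jk}$ for all $j,k$. We call it a *spectral direction* if $-L^\sigma\preceq\dot L^\sigma\preceq L^\sigma$ for both signs. Weight directions are spectral directions.

For a spectral direction put $B=\hat D^{-1/2}\dot{\hat L}{}^\sigma\hat D^{-1/2}$. Then $\|K^{-1/2}BK^{-1/2}\|\le1$. Write $\|v\|_K^2=v^TKv$. Since $\|R_sK^{1/2}\|\le s^{-1/2}$, Eq. (5) gives

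$$\|R_sBv\|\le\frac{\|v\|_K}{\sqrt s},\qquad\|R_sBR_s\|\le\frac1s,\qquad\int_0^\infty\|R_sBv\|^2ds\le\|v\|_K^2. \tag{6}$$

**Lemma 2.4.** For every spectral direction,

$$\sum_t|\dot f_i(t)|\le C(1+I^++I^-),\qquad\text{where}\quad I^\sigma=\int_0^\infty\|u_s\|\,\|R_sBu_s\|\,ds.$$

*Proof.* Since $D=(L^++L^-)/2$ and $A=(L^--L^+)/2$, we have $|\dot d_j|\le d_j$ and $|\dot A_{ii}|\le1$. As $f_i(1)=A_{ii}/d_i$, it follows that $\sum|\dot f_i(t)|\le2+\sum|\dot m_t|$.

Hardy's inequality [7, Chapter 3] states that if $g(z)=\sum g_tz^t$ is analytic on the closed unit disc, then

$$\sum_{t\ge0}\frac{|g_t|}{t+1}\le\frac12\int_{-\pi}^\pi|g(e^{\mathrm i\vartheta})|\,d\vartheta.$$

Apply it to $g(z)=\sum(t+1)\dot m_tz^t$. By Eq. (3), $|g(\sigma e^{-\mathrm is})|=|\partial_\zeta\dot\Phi^\sigma(e^{\mathrm is}-1)|$. The coefficients are real, so

$$\sum_t|\dot m_t|\le\sum_\sigma\int_0^{\pi/2}|\partial_\zeta\dot\Phi^\sigma(e^{\mathrm is}-1)|\,ds. \tag{7}$$

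Let $y=\hat D^{-1/2}\dot a$ and $N=\hat D^{-1}\dot{\hat D}$, so that $\|N\|\le1$. Differentiating Eq. (3) gives $\dot\Phi=2y^Tu_\zeta-u_\zeta^T(B+\zeta N)u_\zeta$, and hence

$$\partial_\zeta\dot\Phi=-2u_\zeta^TR_\zeta y+2u_\zeta^TR_\zeta(B+\zeta N)u_\zeta-u_\zeta^TNu_\zeta.$$

Take $\zeta=e^{\mathrm is}-1$ with $0<s\le\pi/2$, so that $|\zeta|\le s$. For $\lambda>0$ we have $|\lambda+\zeta|\ge\sin s\ge2s/\pi$, and therefore $\lambda+s\le|\lambda+\zeta|+2s\le5|\lambda+\zeta|$. Thus $\|R_\zeta v\|\le5\|R_sv\|$ for every $v$. The identity $u_\zeta-u_s=(s-\zeta)R_su_\zeta$ and Eq. (6) also give $\|R_sB(u_\zeta-u_s)\|\le10\|u_s\|$. Consequently

$$|\partial_\zeta\dot\Phi|\le C\|u_s\|\big(\|u_s\|+\|R_sy\|+\|R_sBu_s\|\big). \tag{8}$$

It remains to control $y$. By polarization, the definition of a spectral direction implies $|x^T\dot L^\sigma e_i|^2\le(x^TL^\sigma x)L^\sigma_{ii}\le2x^TL^\sigma x$. Maximizing over $x$ with $x_i=0$ gives $y^TK^{-1}y\le2$. Insert Eq. (8) into Eq. (7), and bound the first two terms by Eq. (5) and Cauchy–Schwarz. ∎

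If $u_s$ did not depend on $s$, Eq. (6) would bound $I^\sigma$ by a constant. The next two subsections estimate the cost of this dependence.

### 2.4. Weight perturbations

A positive definite matrix $M$ with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Indeed, for large $\tau$ the matrix $I-M/\tau$ is nonnegative and has norm less than one, so the Neumann series applies. The following lemma says that the entries of $M^{-1}$ are nearly convex along entrywise perturbations.

**Lemma 2.5.** Let $M$ be symmetric positive definite. Let $B$ be symmetric, with $|B_{jk}|\le-M_{jk}$ for $j\ne k$. Let $p,q$ be nonnegative vectors, put $g=M^{-1}p$ and $h=M^{-1}q$, and suppose $Z=p^Th>0$. Then

$$g^TBM^{-1}Bh\ \ge\ -\frac Z4\log\frac{(p^Tg)(q^Th)}{Z^2}.$$

*Proof.* By continuity we may assume that $p$ and $q$, and hence $g$ and $h$, are strictly positive. Products and quotients of vectors are taken entrywise. For $j<k$ set

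$$c_{jk}=-M_{jk},\qquad S_{jk}=g_jh_k+g_kh_j,\qquad\Delta_{jk}=g_jh_k-g_kh_j.$$

For any vector $z$ we have the identities

$$(gz)^TM(hz)=\frac12\sum_j(p_jh_j+q_jg_j)z_j^2+\frac12\sum_{j<k}c_{jk}S_{jk}(z_j-z_k)^2, \tag{9}$$

$$g^TB(hz)-h^TB(gz)=\sum_{j<k}B_{jk}\Delta_{jk}(z_k-z_j). \tag{10}$$

The first is a two-function form of the ground state transform, and follows from $2z_jz_k=z_j^2+z_k^2-(z_j-z_k)^2$. The second follows by expanding, and holds for any symmetric matrix in place of $B$.

Define $x$ and $y$ by $M(gx)=Bg$ and $M(hy)=Bh$, and let $W=g^TBM^{-1}Bh$. Then

$$W=g^TB(hy)=h^TB(gx),\qquad(gx)^TM(hx)=g^TB(hx),\qquad(gy)^TM(hy)=h^TB(gy).$$

With $z=y-x$, these relations give

$$2W=(gx)^TM(hx)+(gy)^TM(hy)+g^TB(hz)-h^TB(gz).$$

Apply Eqs. (9) and (10), and discard the nonnegative sums over single nodes. Each pair $j<k$ contributes at least two terms of the form $c_{jk}(\tfrac12S_{jk}\xi^2-|\Delta_{jk}\xi|)$, one with $\xi=x_j-x_k$ and one with $\xi=y_j-y_k$. Minimizing over $\xi$ yields

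$$2W\ge-\sum_{j<k}c_{jk}\frac{\Delta_{jk}^2}{S_{jk}}.$$

Let $\ell=\log(g/h)$. The logarithmic mean of $g_jh_k$ and $g_kh_j$ is at most their arithmetic mean, so $\Delta_{jk}^2/S_{jk}\le\frac12\Delta_{jk}(\ell_j-\ell_k)$. Eq. (10), with $M$ in place of $B$, now gives

$$-4W\le\sum_{j<k}c_{jk}\Delta_{jk}(\ell_j-\ell_k)=\sum_jp_jh_j\log\frac{g_j}{h_j}+\sum_jq_jg_j\log\frac{h_j}{g_j}.$$

Both $\sum p_jh_j$ and $\sum q_jg_j$ equal $Z$. By Jensen's inequality the right side is at most $Z\log(p^Tg/Z)+Z\log(q^Th/Z)$. ∎

We use this one-sided bound much as one bounds Fisher information, by differentiating a total mass twice.

**Lemma 2.6.** For every weight direction, $I^\sigma\le\sqrt{2+E}$.

*Proof.* The off-diagonal entries of $K^-$ have the wrong sign for Lemma 2.5, so we treat both signs together on the bipartite double cover. With $N$ as above and $F=\hat D^{-1/2}\dot{\hat A}\hat D^{-1/2}$, put

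$$\tilde K=\begin{pmatrix}I&-\hat X\\-\hat X&I\end{pmatrix},\qquad\tilde B=\begin{pmatrix}N&-F\\-F&N\end{pmatrix},\qquad\tilde b=\begin{pmatrix}b\\0\end{pmatrix}.$$

Let $\tilde R_s=(\tilde K+s)^{-1}$ and $\tilde u_s=\tilde R_s\tilde b$. An orthogonal change of basis turns $\tilde K,\tilde B,\tilde b$ into $K^+\oplus K^-$, $B^+\oplus B^-$, and $(b,b)/\sqrt2$. In particular $\tilde\rho:=\|\tilde u_s\|^2=(\rho^++\rho^-)/2\le\rho^+$, and $\tilde b^T\tilde K^{-1}\tilde b\le1$.

For $|\varepsilon|<1$ the matrix $\tilde K+\varepsilon\tilde B$ is positive definite, so

$$\int_0^\infty\|(\tilde K+\varepsilon\tilde B+s)^{-1}\tilde b\|^2ds=\tilde b^T(\tilde K+\varepsilon\tilde B)^{-1}\tilde b.$$

Near $\varepsilon=0$, the integrand and its $\varepsilon$-derivatives are bounded by multiples of $(1+s)^{-2}$. We may therefore compare coefficients of $\varepsilon^2$:

$$\int_0^\infty\Big(\|\tilde R_s\tilde B\tilde u_s\|^2+2\tilde u_s^T\tilde R_s\tilde B\tilde R_s\tilde B\tilde u_s\Big)ds=\|\tilde K^{-1/2}\tilde B\tilde K^{-1}\tilde b\|^2\le1.$$

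Since $|F|\le\hat X$ entrywise, Lemma 2.5 applies to $M=\tilde K+s$ and $\tilde B$, with $p=\tilde u_s$ and $q=\tilde b$. Here $Z=\tilde\rho$, $p^Tg\le\tilde\rho/s$, and $q^Th\le1$. The second term of the integrand is thus at least

$$-\frac{\tilde\rho}2\log\frac1{s\tilde\rho}\ \ge\ -\frac{\eta(s\rho^+)}{2s}.$$

It follows that

$$\frac12\sum_\sigma\int_0^\infty\|R^\sigma_sB^\sigma u^\sigma_s\|^2ds\le1+\frac E2.$$

Cauchy–Schwarz and Eq. (5) complete the proof. ∎

### 2.5. Spectral perturbations

Without entrywise control we use chaining instead.

**Lemma 2.7.** For every spectral direction, $I^\sigma\le2+2E$.

*Proof.* Fix $\sigma$ and change variables to $x=\Phi(s)\in(0,\Phi(0))$, so that $|dx|=\rho\,ds$. Write $u(x)=u_s$, $u(0)=0$, and $\psi(x)=s\rho(s)$. We have

$$\|u(x)-u(x')\|_K^2\le|x-x'|,\qquad|\psi(x)-\psi(x')|\le|x-x'|.$$

Both follow by diagonalizing $K$. For the first, $v=(\lambda+s)^{-1}-(\lambda+s')^{-1}$ satisfies $\lambda v^2\le v$ when $s<s'\le\infty$. For the second, $|\partial_s(s/(\lambda+s)^2)|\le(\lambda+s)^{-2}$.

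Let $x_\ell=2^{-\ell}\lfloor2^\ell x\rfloor$, and let $J=J(x)$ be the least integer $\ell\ge0$ with $2^{-\ell}\le\psi(x)$. As $x_0=0$,

$$u(x)=\big(u(x)-u(x_J)\big)+\sum_{\ell=1}^J\big(u(x_\ell)-u(x_{\ell-1})\big).$$

Substitute this into the factor $\|R_sBu_s\|$ of $I^\sigma$. By Eq. (6), the first term satisfies $\|R_sB(u(x)-u(x_J))\|\le\sqrt{\psi/s}=\|u_s\|$. It contributes at most $1$.

Now fix $\ell\ge1$. On each dyadic interval of length $2^{-\ell}$, the vector $u(x_\ell)-u(x_{\ell-1})$ is constant and has squared $K$-norm at most $2^{-\ell}$. By Cauchy–Schwarz and Eq. (6), that interval contributes at most $2^{-\ell/2}\cdot2^{-\ell/2}$, which is its length.

An interval contributes only if it contains a point with $J\ge\ell$, and then $\psi<3\cdot2^{-\ell}$ throughout it. At most one contributing interval extends beyond $\Phi(0)$. Level $\ell$ therefore contributes at most $2^{-\ell}+|\{x:\psi(x)<3\cdot2^{-\ell}\}|$. Summing over $\ell$,

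$$I^\sigma\le2+\int_0^{\Phi(0)}\log_2\frac3{\psi(x)}\,dx\le2+2\int_0^\infty\eta(s\rho^\sigma)\frac{ds}s\le2+2E.\qquad∎$$

### 2.6. Node and graph distances

Lemmas 2.3, 2.4, 2.6, and 2.7 together prove the following bounds on condition numbers.

**Theorem 2.8.** For every network and every node $i$,

$$\sum_t|\dot f_i(t)|\le\begin{cases}C\sqrt{\min\{1+H_i,\ \log\Lambda_i\}}&\text{in a weight direction,}\\ C\min\{1+H_i,\ \log\Lambda_i\}&\text{in a spectral direction.}\end{cases}$$

**Corollary 2.9.** For every network and every node $i$,

$$d(f_i,f_i')\le\begin{cases}C\delta\sqrt{\log\Lambda_i}&\text{for a weight }\delta\text{-perturbation,}\\ C\delta\log\Lambda_i&\text{for a spectral }\delta\text{-perturbation.}\end{cases}$$

If $G$ is a simple graph, then $\max_id(f_i,f'_i)$ and $d(G,G')$ are at most $C\delta\sqrt{\log\log n}$ in the first case and $C\delta\log\log n$ in the second.

*Proof.* Consider the networks $(1-\theta)A+\theta A'$ for $0\le\theta\le1$. Since $e^\delta-1\le2\delta$, the matrix $(A'-A)/(2\delta)$ is a direction of the appropriate kind at each of them. Each is also a spectral $\delta$-perturbation of $A$, so its degrees and its Laplacian form are within a factor $e$ of those of $A$. Hence $\pi_i$ and

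$$\gamma=\min_{x\text{ nonconstant}}\frac{x^TL^+x}{\min_\mu\sum_jd_j(x_j-\mu)^2}$$

change by a factor at most $e^2$, and $\Lambda_i$ grows by at most $2$. Now integrate Theorem 2.8 over $\theta$. On a simple graph, $1/\pi_i\le n^2$. ∎

If $\gamma$ is bounded below, both bounds are $O(\delta)$, whatever the size and degrees of the network.

## 3. Extremal networks and applications

We now show that both rates are attained. Each construction first makes a spatial feature of the excursion sensitive, and then uses cliques to record that feature in the return time.

### 3.1. Cliques as clocks

In Sections 3.1–3.3, $n$ is sufficiently large and

$$h=\lfloor\tfrac12\log_2\log n\rfloor,\qquad q=2^h,\qquad\kappa=\lceil(\log n)^3\rceil,\qquad Q=\lfloor\sqrt n\rfloor.$$

Note that $q\le\sqrt{\log n}$, and that $\kappa^q$ and $q!$ are both $n^{o(1)}$.

Call a loopless network with a marked node $o$ *clocked* if it contains disjoint unit-weight cliques $V_1,\dots,V_{q-1}$, avoiding $o$, such that:

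1. $|V_k|=Q\kappa^k$, except that the last clique may be larger;
2. at each clique node, the edges leaving its clique have total weight at most $Q$;
3. the nodes outside these cliques have total degree at most $3Q^2$.

Let $Y$ be the largest $k$ for which the excursion from $o$ visits $V_k$, with $Y=0$ if there is none. We write $d(Y,Y')$ for the total variation distance between the laws of $Y$ and $Y'$.

**Lemma 3.1.** For two clocked networks with the same $d_o$,

$$d(f_o,f'_o)\ge d(Y,Y')-Cq/\kappa.$$

*Proof.* For $1\le k<q$ let $t_k=Q^2\kappa^{2k-1}/d_o$. The nodes outside $V_k\cup\dots\cup V_{q-1}$ have total degree at most $CQ^2\kappa^{2k-2}$. The mean time the excursion spends there is thus at most $Ct_k/\kappa$, and $P[Y<k,\ T_o>t_k]\le C/\kappa$.

Suppose instead that the excursion first enters this union in $V_j$. With probability at least $1-2/\kappa$, its next step stays in the clique. It is then uniform on $|V_j|-1$ nodes, each of degree at least $|V_j|-1$. By reversibility, its probability of being at $o$ at any given later time is at most $d_o/(|V_j|-1)^2$. Summing over at most $t_k$ times gives $P[Y\ge k,\ T_o\le t_k]\le C/\kappa$.

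In both networks, therefore, $Y=\#\{k:T_o>t_k\}$ except with probability $Cq/\kappa$. Applying the same function to two variables cannot increase their distance. ∎

### 3.2. Reweighting

We begin with a tree on which the largest label visited has any prescribed positive law. Identify $0,\dots,q-1$ with the binary words of length $h$. For each shorter word $w$ choose $p_w\in(0,1)$. Let $Z$ be the random word in which the digit following the prefix $w$ is $0$ with probability $p_w$. Set

$$a_\emptyset=1,\qquad a_{w0}=p_wa_w,\qquad a_{w1}=\frac{a_w}{1-p_w},\qquad r_w=\frac{p_wa_w}{1-p_w}.$$

For each $w$ of length less than $h$, join the labels $w00\cdots0$ and $w10\cdots0$ by an edge of resistance $r_w$, that is, of weight $1/r_w$. Attach a node $o$ to label $0$ by a unit edge.

**Lemma 3.2.** The largest label visited by an excursion from $o$ has the law of $Z$.

*Proof.* Fix $k$. The labels beginning with $w$ form a subtree. Let $\Omega_w\in[0,\infty]$ be the effective resistance, within this subtree, from $w0\cdots0$ to the labels that are at least $k$. Let $x_w=P[Z<k\mid Z\text{ begins with }w]$. We claim that

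$$\Omega_w=\frac{a_wx_w}{1-x_w}.$$

For words of length $h$, both sides are $0$ or both are $\infty$. For shorter words the series and parallel laws give $\Omega_w^{-1}=\Omega_{w0}^{-1}+(r_w+\Omega_{w1})^{-1}$, and we argue by downward induction.

If all labels beginning with $w1$ are at least $k$, then $\Omega_{w1}=0$ and $x_w=p_wx_{w0}$. Hence

$$\Omega_w^{-1}=\frac{1-x_{w0}}{p_wa_wx_{w0}}+\frac{1-p_w}{p_wa_w}=\frac{1-x_w}{a_wx_w}.$$

Otherwise all labels beginning with $w0$ are below $k$. Then $\Omega_{w0}=\infty$ and $x_w=p_w+(1-p_w)x_{w1}$, so

$$\Omega_w=\frac{a_w}{1-p_w}\Big(p_w+\frac{x_{w1}}{1-x_{w1}}\Big)=\frac{a_wx_w}{1-x_w}.$$

This proves the claim. By Eq. (2), the excursion reaches a label at least $k$ with probability $1/(1+\Omega_\emptyset)=P[Z\ge k]$. ∎

Let $\Delta(h,\delta)$ be the total variation distance between $\operatorname{Bin}(h,1/2)$ and $\operatorname{Bin}(h,1/(1+e^{-\delta}))$. By standard binomial estimates, $\Delta(h,\delta)\ge c\min\{1,\delta\sqrt h\}$, and $\Delta(h,\delta)\to1$ when $\delta\sqrt h\to\infty$.

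**Theorem 3.3.** For all large $n$ and all $0<\delta\le1$, there are a simple graph $G$ on $n$ nodes and a weight $\delta$-perturbation $G'$ with

$$d(G,G')\ge\Delta(h,\delta)-(\log n)^{-2}.$$

In particular, $d(G,G')\ge c\min\{1,\delta\sqrt{\log\log n}\}$ for $\delta\ge1/\log n$, and $d(G,G')\to1$ if $\delta\sqrt{\log\log n}\to\infty$.

*Proof.* We compare two trees. In the first, $p_w=1/2$ for every $w$, so each $r_w$ is a power of two between $2/q$ and $q/2$.

In the second, $p'_w=1/(1+e^{-\xi_w\delta})$, with the signs chosen recursively. Put $\ell_w=\log(a'_w/a_w)$, and take $\xi_w=+1$ if $\ell_w\le0$ and $\xi_w=-1$ otherwise. The increments

$$\ell_{w0}-\ell_w=\log(2p'_w),\qquad\ell_{w1}-\ell_w=-\log(2(1-p'_w))$$

both have sign $\xi_w$, and their sum is $\xi_w\delta$. By induction $|\ell_w|\le\delta$. It follows that

$$\log(r'_w/r_w)=\ell_w+\xi_w\delta\in[-\delta,\delta].$$

Now record, at each digit of a word, whether it is the digit favored by $p'$. This recoding is a bijection. The recorded bits are independent, with mean $1/2$ for $Z$ and $1/(1+e^{-\delta})$ for $Z'$. Thus $d(Z,Z')=\Delta(h,\delta)$.

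To obtain $G$, replace each edge $w$ of the first tree by $q/r_w$ internally disjoint paths of length $q$. This preserves its resistance and uses at most $q^4/2$ edges in all. For each $k\ge1$, attach a clique $V_k$ of size $Q\kappa^k$ that meets the rest of the graph only at label $k$. So far $n^{1/2+o(1)}$ nodes have been used. Attach all remaining nodes to label $0$ as leaves. To obtain $G'$, give weight $r_w/r'_w$ to every edge of the paths that replace $w$.

Take any of the leaves as $o$. Both networks are clocked. The cliques and the other leaves do not affect the effective conductances between $o$ and sets of labels, so $Y$ and $Y'$ have the laws of $Z$ and $Z'$. Lemma 3.1 gives

$$d(f_o,f'_o)\ge\Delta(h,\delta)-C(\log n)^{-5/2}.$$

Within each network all leaves have the same FRTD. Every bijection matches all but $n^{1/2+o(1)}$ nodes leaf to leaf, and the bound on $d(G,G')$ follows. ∎

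### 3.3. Rewiring

Spectral perturbations can move a node further than weight perturbations can.

**Theorem 3.4.** For all large $n$ and all $1/\log n\le\delta\le1$, there are simple graphs $G,G'$ on $n$ nodes, with $G'$ a spectral $\delta$-perturbation of $G$, and a node $o$ with

$$d(f_o,f'_o)\ge c\min\{1,\ \delta\log\log n\}.$$

*Proof.* Throughout, $r$ ranges over the odd integers with $1\le r<q/2$. Put

$$S=\sum_r\frac1r,\qquad m=\lceil\max\{12/\delta,\ 10S\}\rceil,\qquad\beta=S/m.$$

Then $S$ is of order $\log\log n$, and $c\min\{1,\delta S\}\le\beta\le1/10$.

*Two small networks.* Take nodes $o,0,\dots,q-1$, and join $o$ to every label with weight $1$. For each even $j$ and each $r$, add a *chord* of weight $1/(mr)$. In the first network it joins $j$ to $j+r$, and in the second it joins $j$ to $j-r$, modulo $q$. In both, the chords at each label have total weight $\beta$.

Let $W$ be the difference of the two weight matrices on the labels. Its row sums vanish, and it joins only labels of opposite parity. Its even-by-odd block is a submatrix of a circulant whose eigenvalues have modulus $(2/m)|\sum_r\sin(r\varphi)/r|$ for real $\varphi$. The classical bound $|\sum_{k=1}^\ell\sin(k\varphi)/k|\le2$ shows that the sum over odd $r$ has modulus at most $3$. Thus $\|W\|\le6/m$, and

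$$|x^TWx|\le\frac6m\sum_k(x_k-x_o)^2.$$

The last sum is part of both Laplacian forms. These forms are therefore within a factor $1+\delta/2$ of each other.

An excursion from $o$ uses exactly one chord with probability $\beta/(1+\beta)^2$, and more than one with probability at most $\beta^2$. If it uses none, its largest label is uniform in both networks. If it uses one, that chord is chosen in proportion to its weight.

For each $r$, at most $r$ chords wrap around modulo $q$, so wrapping chords carry at most a fraction $1/S$ of the chord weight. The larger endpoint of every other chord is odd in the first network and even in the second. The probabilities that the largest label is odd therefore differ by at least

$$\frac\beta{(1+\beta)^2}\Big(1-\frac2S\Big)-\beta^2\ge\frac\beta2 \tag{11}$$

for large $n$.

*Passing to simple graphs.* Replace label $k$ by a clique $V_k$ of size $Q\kappa^k$, for $0\le k<q$, and enlarge the last clique so that there are $n$ nodes. Let $N=m\,q!$, which is $n^{o(1)}$. Replace each edge of weight $\omega$ by $N\omega$ unit edges, chosen so that each clique node meets at most one of them. Use the same edges at $o$ in both graphs. The resulting graphs $G,G'$ are clocked, with $d_o=Nq$.

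In either graph write $x^TL^+x=U(x)+F(x)$, where $U$ collects the edges inside cliques. Let $\bar x$ be obtained from $x$ by averaging over each clique. Then $U(x)\ge Q\|x-\bar x\|^2$ and $F(x-\bar x)\le2\|x-\bar x\|^2$. Since $\sqrt F$ is a seminorm,

$$x^TL^+x=\big(1+O(Q^{-1/2})\big)\big(U(x)+F(\bar x)\big). \tag{12}$$

Here $F(\bar x)$ is $N$ times the Laplacian form of the small network. Hence $L^+$ and $L'^+$ are within a factor $e^\delta$.

In $L^-$, the cliques contribute at least $(Q-2)\sum_{j\ne o}x_j^2$, and the chord edges contribute at most $2\sum_{j\ne o}x_j^2$. So $L^-$ and $L'^-$ are within a factor $1+O(1/Q)$. Thus $G'$ is a spectral $\delta$-perturbation of $G$.

Finally, Eqs. (2) and (12) show that each $P[Y\ge k]$ is within $O(Q^{-1/2})$ of its value in the small network. By Eq. (11) and Lemma 3.1,

$$d(f_o,f'_o)\ge\frac\beta2-CqQ^{-1/2}-\frac{Cq}\kappa\ge\frac\beta4.\qquad∎$$

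### 3.4. Sparsification and edge deletion

Let $G$ be a simple graph. For an edge $e$, let $L_e$ be its contribution to the $2n\times2n$ matrix $L=L^+\oplus L^-$. Each $L_e$ is positive semidefinite.

**Corollary 3.5.** For $0<\varepsilon<1$, the graph $G$ has a reweighted subgraph with $O(\varepsilon^{-2}n(\log\log n)^2)$ edges such that $d(f_i,f'_i)\le\varepsilon$ for every $i$.

*Proof.* The theorem of de Carli Silva, Harvey, and Sato [5] states the following. For positive semidefinite $N\times N$ matrices $B_e$ with sum $B$, and $0<\delta<1$, there are weights $y_e\ge0$, of which $O(N/\delta^2)$ are nonzero, with $B\preceq\sum y_eB_e\preceq(1+\delta)B$. Apply this to the $L_e$ with $\delta=c\varepsilon/\log\log n$, and use Corollary 2.9. ∎

The next statement concerns the independent version of the edge deletion used for alignment in [15]. Let $\lambda$ be the least number such that $L_e\preceq\lambda L$ for every edge. For $L^+$ alone, this would be the largest effective resistance of an edge.

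**Corollary 3.6.** Suppose $\lambda\log n\le c$. Delete each edge of $G$ independently with probability $x\le1/2$. With probability at least $1-1/n$,

$$\max_id(f_i,f'_i)\le C\big(\sqrt{x\lambda\log n}+\lambda\log n\big)\log\log n.$$

*Proof.* Give the surviving edges weight $1/(1-x)$, which leaves the walk unchanged. On the range of $L$, the matrix $L^{-1/2}(L'-L)L^{-1/2}$ is a sum of independent centered symmetric matrices, each of norm at most $\lambda$. The sum of their expected squares has norm at most $2x\lambda$. By the matrix Bernstein inequality [16], the norm of this matrix exceeds $t$ with probability at most

$$4n\exp\Big(-\frac{t^2/2}{2x\lambda+\lambda t/3}\Big).$$

Take $t=C(\sqrt{x\lambda\log n}+\lambda\log n)$, which is at most $1/2$ when $c$ is small. Outside an event of probability at most $1/n$ we have a spectral $2t$-perturbation, and Corollary 2.9 applies. ∎

## 4. Discussion

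We have determined how far the FRTD embedding of a simple graph can move. For large $n$ and $1/\log n\le\delta\le1$, the largest possible displacement of a node is of order

$$\min\{1,\ \delta\sqrt{\log\log n}\}\qquad\text{and}\qquad\min\{1,\ \delta\log\log n\}$$

under weight and spectral perturbations respectively. The first rate is also sharp for the graph distance. No modulus of continuity holds uniformly over all graphs, but the loss grows extremely slowly with size. Reversibility is essential here, since the directed cycle has sensitivity of order $\sqrt n$.

Theorem 2.8 also identifies where instability can occur. Long return times are not enough, because a node can be sensitive only if its return time is spread over many orders of magnitude.

Two questions remain. Our examples have unbounded degrees, and we do not know whether the graph distance, which averages over nodes, is $O(\delta)$ on graphs of bounded degree. Corollary 3.6 also does not cover sparse graphs, where deleting a single edge need not be a small spectral perturbation. A structural condition for stability under deletion in that setting would bear directly on alignment.

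## References

[1] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, *High-precision estimation of random walks in small space*, FOCS, 2020, arXiv:1912.04524.

[2] I. Benjamini, *Instability of the Liouville property for quasi-isometric graphs and manifolds of polynomial volume growth*, Journal of Theoretical Probability, 4 (1991).

[3] I. Benjamini, G. Kozma, L. Lovász, D. Romik, and G. Tardos, *Waiting for a bat to fly by (in polynomial time)*, Combinatorics, Probability and Computing, 15 (2006).

[4] A. Beurling and L. Ahlfors, *The boundary correspondence under quasiconformal mappings*, Acta Mathematica, 96 (1956).

[5] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, *Sparse sums of positive semidefinite matrices*, ACM Transactions on Algorithms, 12 (2016).

[6] J. Ding and Y. Peres, *Sensitivity of mixing times*, Electronic Communications in Probability, 18 (2013).

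[7] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.

[8] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, *A tight bound on localization of electrical flows*, preprint, 2026.

[9] J. Hermon and Y. Peres, *On sensitivity of mixing times and cutoff*, Electronic Journal of Probability, 23 (2018), arXiv:1610.04357.

[10] E. Hormann, R. Lambiotte, and G. T. Cantwell, *Approximation for return time distributions of random walks on sparse networks*, Physical Review E, 111 (2025), 064306.

[11] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Mathematica, 34 (1970).

[12] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[13] A. Schild, S. Rao, and N. Srivastava, *Localization of electrical flows*, SODA, 2018, arXiv:1708.01632.

[14] D. A. Spielman and S.-H. Teng, *Spectral sparsification of graphs*, SIAM Journal on Computing, 40 (2011).

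[15] V. Thapar, R. Lambiotte, and G. T. Cantwell, *Embedding networks with the random walk first return time distribution*, arXiv:2512.02694, 2025.

[16] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics, 12 (2012).
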